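\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\indic}[1]{\boldsymbol{1}_{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{Assumption}

\title[Rolling Horizons and the Number of States]{Rolling-horizon Control up to a Hitting Time: Sharp Bounds in Terms of the Number of States}
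\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much a rolling-horizon policy without terminal cost can lose, relative to the optimum, when nonnegative costs are discounted by $\alpha<1$ until a target set is hit. First we show that with $n$ states outside the target and a horizon of $N$ stages, the worst-case ratio of its cost to the optimal cost is exactly $1/\PP(B_N\ge n)$, where $B_N$ is binomial with parameters $N$ and $1-\alpha$. In the examples that approach this ratio the policy never reaches the target. We then find the exact ratio for Borel models whose transitions outside the target are mixtures of $n$ fixed measures, under an integrability condition. Finally we consider models with $n$ states outside the target, stage costs at least $1$ and optimal cost at most $M$. For $M\ge 3n$ and $1-\alpha\le 1/(2M)$, the horizon needed to guarantee that the target is reached is $(1+o(1))M\ln n$ as $n\to\infty$.
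\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Error estimates for rolling-horizon policies in discounted Markov control processes are classical, see, e.g., \cite{HL,AS}. Chatterjee, Cinquemani, Chaloulos and Lygeros~\cite{CCCL} carried them over to the design of recovery strategies, where cost accrues until the state first enters a safe set $K$. Write $V^\star$ for the optimal cost, $v_N$ for the optimal $N$-stage cost, and $f_N^\infty$ for the policy that always applies the first action of an optimal $N$-stage plan. Suppose that the stage cost is at most $\overline c\,w$, where the weight function $w$ grows in expectation by at most a factor $\beta$ per step outside $K$, and that $\gamma\Let\alpha\beta<1$. Then \cite[Theorem~7.2]{CCCL}, with the horizon counted in stages, states that
\begin{equation}
\label{e:source}
0\le V(f_N^\infty,x)-v_N(x)\le \gamma^N\,\frac{\overline c\,w(x)}{1-\gamma}.
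\end{equation}

The fraction in \eqref{e:source} bounds the cost of \emph{every} policy, including the worst one. In a recovery problem the cost of a mild constraint violation and that of a disaster may differ by many orders of magnitude, and then this fraction can be far larger than $V^\star(x)$. We ask how far \eqref{e:source} can be improved toward an estimate that is proportional to $V^\star(x)$ itself. Such estimates are known under a controllability hypothesis $V^\star\le Mc$, see \cite{LR,GR,G,GPSW} and, recently, \cite{MWPNG}. They degenerate as $M\to\infty$. Examples showing that additive bounds for approximately greedy policies are tight appear in \cite{SL,HW}. It is also known that the horizon needed for exact optimality is unbounded already for three states and a fixed discount factor~\cite{FH}.

In this article we show that the number $n$ of states outside $K$ determines the answer. Over all models with nonnegative costs and this value of $n$,
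\begin{equation}
\label{e:headline}
\sup\;\frac{V(f_N^\infty,x)}{V^\star(x)}=\frac{1}{\PP(B_N\ge n)},\qquad B_N\sim\operatorname{Bin}(N,1-\alpha).
\end{equation}
The ratio is therefore unbounded in the generality of \cite{CCCL}. For finite $n$ and $N\ge n$ it is bounded independently of the costs, the transition probabilities and the number of actions. For large $n$ the bound drops to nearly $1$ as $N$ passes $n/(1-\alpha)$, which is $n$ times the usual effective horizon. The same method gives a result on reaching $K$. For deterministic undiscounted systems the hypothesis $V^\star\le Mc$ yields stability for horizons of about $M\ln M$, and this threshold is tight \cite{G,GPSW}. For Markov control processes with little or no discounting we show that $M(\ln n+2)$ stages suffice for recovery, and that the term $M\ln n$ is necessary when $M\ge3n$.

The closest precedent for \eqref{e:headline} that we know concerns uncontrolled chains in continuous time. By the steepest increase property of O'Cinneide~\cite{O} and Yao~\cite{Y}, a phase-type density of order $n$ divided by $t^{n-1}$ is nonincreasing. He, Horv\'ath, Horv\'ath and Telek~\cite{HHHT} used it to show that a phase-type law is stochastically dominated by an Erlang law of the same order. Our extremal example is likewise an Erlang-type chain, and Proposition~\ref{p:incr} may be read as a steepest increase property for value iteration. Those results concern a single generator, whereas in value iteration the transition matrix may change at every step. We deal with this by an induction on an inequality that involves all the order statistics of $v_N$.

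The setting is fixed in \S\ref{s:prelims}. In \S\ref{s:main} we prove \eqref{e:headline}; the upper bound also covers policies whose horizon grows with time. Borel state spaces are treated in \S\ref{s:mix}, and recovery in \S\ref{s:rec}. We evaluate the bound for a fishery model in \S\ref{s:appl} and list open questions in \S\ref{s:future}. An inequality for binomial tails is proved in the Appendix.

\section{Preliminaries}
\label{s:prelims}

We write $\N=\{1,2,\ldots\}$, $\Nz=\N\cup\{0\}$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. Let $\bigl(X,A,\{A(x)\},Q,c\bigr)$ be a Markov control model on Borel spaces, with transition law $Q$ and cost-per-stage $c$, as in \cite[\S2]{CCCL}. Fix a measurable target $K\subseteq X$, and put $S\Let X\smallsetminus K$ and $\tau\Let\inf\{t\in\Nz\mid x_t\in K\}$. For $x\in S$ and $\alpha\in\;]0,1]$ define
\[
V(\pi,x)\Let\EE^\pi_x\Biggl[\sum_{t=0}^{\tau-1}\alpha^tc(x_t,a_t)\Biggr],\qquad V^\star(x)\Let\inf_\pi V(\pi,x).
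\]
The dynamics inside $K$ play no role. A \emph{selector} is a measurable map $f$ on $S$ with $f(x)\in A(x)$. For a selector $f$ and a measurable function $u\ge0$ on $S$ let
\[
c_f(x)\Let c(x,f(x)),\qquad P_fu(x)\Let\int_SQ(\mathrm dy|x,f(x))\,u(y),\qquad T_fu\Let c_f+\alpha P_fu.
\]
The kernel $P_f$ is sub-stochastic. The value iteration functions are $v_0\Let0$ and
\begin{equation}
\label{e:VI}
v_j(x)\Let\inf_{a\in A(x)}\Bigl[c(x,a)+\alpha\int_SQ(\mathrm dy|x,a)\,v_{j-1}(y)\Bigr],\qquad j\in\N.
\end{equation}

\begin{assumption}
\label{a:basic}
The cost $c$ takes values in $[0,\infty[$, and for every $j\in\N$ there is a selector $f_j$ with $v_j=T_{f_j}v_{j-1}$.
\end{assumption}

This assumption is in force throughout, and the $f_j$ may be any such selectors. For finite $S$ it holds if the action sets are finite, or under the compactness and continuity conditions of \cite[Assumption~3.6]{CCCL}. Since $v_j$ is the optimal $j$-stage cost and $c\ge0$, we have $v_{j-1}\le v_j\le V^\star$. For a policy $\pi=(g_t)_{t\in\Nz}$ made of selectors, monotone convergence gives
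\begin{equation}
\label{e:limit}
V(\pi,\cdot)=\lim_{k\to\infty}T_{g_0}T_{g_1}\cdots T_{g_k}0.
\end{equation}

\begin{defn}
A \emph{policy of initial horizon $N$} is a policy $(f_{N_t})_{t\in\Nz}$ with $N=N_0\le N_1\le\cdots$. The choice $N_t=N$ gives the \emph{rolling-horizon policy} $f_N^\infty$. The choice $N_t=N+t$ gives the value-iteration policy of \cite[\S5]{CCCL}, started at its $N$-th element.
\end{defn}

For $\alpha<1$ let $B_j$ count the successes in $j$ independent trials with success probability $1-\alpha$, and put
\[
G_j(r)\Let\PP(B_j\ge r),\qquad j,r\in\Nz.
\]
Then $G_j(0)=1$, the function $G_j$ is nonincreasing, and $G_j(r)>0$ if and only if $r\le j$. Conditioning on the last trial shows that
\begin{equation}
\label{e:pascal}
G_j(r)=\alpha G_{j-1}(r)+(1-\alpha)G_{j-1}(r-1),\qquad j,r\in\N.
\end{equation}
We read $1/0$ as $+\infty$.

\section{The Worst-Case Cost of a Rolling Horizon}
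\label{s:main}

We state the main theorem and its consequences first, and prove it in the second half of the section.

\begin{theorem}
\label{t:main}
Let $\alpha\in\;]0,1[$ and $n,N\in\N$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Suppose that Assumption~\textup{\ref{a:basic}} holds, that $S$ has $n$ elements, and that $N\ge n$. Then every policy $\pi$ of initial horizon $N$, and in particular $\pi=f_N^\infty$, satisfies
\[
v_N(x)\le V^\star(x)\le V(\pi,x)\le\frac{v_N(x)}{G_N(n)}\qquad\forall\,x\in S.
\]
\item For every real $\lambda<1/G_N(n)$ there is a model with $n$ states outside $K$, strictly positive costs and only two selectors, in which $f_N$ is unique and
\[
V(f_N^\infty,x)>\lambda V^\star(x)\qquad\text{for some }x\in S.
\]
In this model $f_N^\infty$ never reaches $K$ from $S$, while the optimal stationary policy reaches $K$ almost surely from every state.
\end{enumerate}
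\end{theorem}

\begin{corollary}
\label{c:horizon}
Fix $\alpha\in\;]0,1[$ and $\eps>0$. Let $N^*$ be the least $N$ such that $V(f_N^\infty,\cdot)\le(1+\eps)V^\star$ in every model with $n$ states outside $K$ that satisfies Assumption~\textup{\ref{a:basic}}. Then
\[
N^*=\min\Bigl\{N\Bigm|G_N(n)\ge\frac1{1+\eps}\Bigr\}\le\Bigl\lceil\frac{2n+2\ln(1+1/\eps)}{1-\alpha}\Bigr\rceil.
\]
Moreover, $(1-\alpha)N^*=n+z\sqrt{\alpha n}+o(\sqrt n)$ as $n\to\infty$, where $z$ is the $1/(1+\eps)$-quantile of the standard normal law.
\end{corollary}

\begin{proof}
The formula for $N^*$ restates Theorem~\ref{t:main}. The inequality follows from $\PP(B_N<n)\le2^n\EE[2^{-B_N}]\le\mathrm e^{n-(1-\alpha)N/2}$. Finally, $N\mapsto G_N(n)$ is the distribution function of a sum of $n$ independent geometric variables, each with mean $1/(1-\alpha)$ and variance $\alpha/(1-\alpha)^2$, so the central limit theorem applies.
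\end{proof}

\begin{remark}
Theorem~\ref{t:main}(ii) limits improvements of \eqref{e:source} in two ways. First, for fixed $n$ and $N\to\infty$,
\[
\frac1{G_N(n)}-1\sim\binom N{n-1}(1-\alpha)^{n-1}\alpha^{N-n+1}.
\]
Thus the rate $\alpha^N$ that \eqref{e:source} gives for bounded costs acquires a factor of order $N^{n-1}$ in any relative bound that is uniform over models. Second, for $N<n$ the ratio is unbounded. The costs in Example~\ref{x:cycle} below are at most $1+2/(1-\alpha)$, so a countable disjoint union of such examples is a single model with bounded costs that satisfies the hypotheses of \cite[Theorem~7.2]{CCCL} and has $\sup_xV(f_N^\infty,x)/V^\star(x)=\infty$ for every $N$.
\end{remark}

\begin{example}
\label{x:cycle}
Let $\alpha<1$, $K=\{0\}$, $S=\{1,\ldots,n\}$ and $\eps\in\;]0,1[$. Every $r\in S$ has an action \emph{wait}, of cost $\indic{\{r=1\}}+\eps^n$. Under it the state advances one step along the cycle $n\to n-1\to\cdots\to1\to n$ with probability $\eps$, and otherwise stays where it is. Let $u_j$, $j\in\Nz\cup\{\infty\}$, be the $j$-stage cost of always waiting. The state $n$ has a second action, \emph{recover}, which leads to $K$ at the cost $u_N(n)+\eps^n$.

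To pass from $n$ to $1$ while waiting, the process must advance at least $n-1$ times, and exactly $n-1$ advances suffice. Hence
\[
\binom t{n-1}\eps^{n-1}(1-\eps)^t\le\PP_n(x_t=1)\le\binom t{n-1}\eps^{n-1}.
\]
By dominated convergence, and with $G_\infty\Let1$,
\begin{equation}
\label{e:erlang}
\lim_{\eps\downarrow0}\eps^{1-n}u_j(n)=\sum_{0\le t<j}\binom t{n-1}\alpha^t=\frac{\alpha^{n-1}}{(1-\alpha)^n}\,G_j(n),\qquad j\in\Nz\cup\{\infty\}.
\end{equation}
The last equality holds because $\binom t{n-1}(1-\alpha)^n\alpha^{t+1-n}$ is the probability that the $n$-th success occurs at trial $t+1$.
\end{example}

\subsection*{Proof of Theorem~\ref{t:main}}

From here to the end of the section $S$ has $n$ elements. We need a transformation that rescales the gaps between consecutive values of a function.

\begin{defn}
For $u:S\to[0,\infty[$ let $\nu_u(t)\Let\#\{x\in S\mid u(x)>t\}$. For $g:\{1,\ldots,n\}\to\R$ define
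\begin{equation}
\label{e:R}
\RR_gu(x)\Let\int_0^{u(x)}g\bigl(\nu_u(t)\bigr)\dd t,\qquad x\in S.
\end{equation}
\end{defn}

Enumerate $S$ so that $u(s_1)\ge\cdots\ge u(s_n)$. The \emph{gaps} of $u$ are $d_m\Let u(s_m)-u(s_{m+1})$ for $m<n$, and $d_n\Let u(s_n)$. In these terms
\begin{equation}
\label{e:gaps}
\RR_gu(s_r)=\sum_{m=r}^ng(m)\,d_m.
\end{equation}

\begin{lemma}
\label{l:R}
The function $\RR_gu$ is linear in $g$, and $\RR_1u=u$. If $h\ge0$, then $\RR_g\RR_hu=\RR_{gh}u$. If $g$ is nonnegative and nondecreasing, then $u\le u'$ implies $\RR_gu\le\RR_gu'$.
\end{lemma}

\begin{proof}
The first assertion is clear. For $h\ge0$, \eqref{e:gaps} shows that $\RR_hu$ is ordered by the same enumeration as $u$ and has the gaps $h(m)d_m$, which gives the second. The third follows from \eqref{e:R}, since $u\le u'$ implies $\nu_u\le\nu_{u'}$.
\end{proof}

For $\alpha<1$ and $j\in\N$ define
\[
\eta_j(r)\Let1-\frac{G_{j-1}(r)}{G_j(r)}\quad\text{for }0\le r\le j,\qquad\eta_j(r)\Let1\quad\text{for }r>j.
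\]
For $\alpha=1$, which we shall need in \S\ref{s:rec}, put $\eta_j(r)\Let1\wedge(r/j)$. In both cases $\eta_j(0)=0$, and $\eta_j(r)=1$ for $r\ge j$. The next lemma is proved in the Appendix.

\begin{lemma}
\label{l:binom}
Let $\alpha\in\;]0,1]$, $j\in\N$ and $b_j(k)\Let\eta_j(k)-\eta_j(k-1)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The function $\eta_j$ is nondecreasing, and $0\le\eta_j(r)\le1\wedge(r/j)$.
\item For all integers $1\le k\le m$,
\[
(1-\alpha)\,\eta_j(k-1)+\alpha\,\eta_j(m)\le\bigl(1+\alpha b_j(k)\bigr)\,\eta_{j+1}(m).
\]
\end{enumerate}
\end{lemma}

The central step is the following bound on what one more stage can add to the value.

\begin{proposition}
\label{p:incr}
Suppose that Assumption~\textup{\ref{a:basic}} holds, that $S$ has $n$ elements, and that $\alpha\in\;]0,1]$. Then for every $j\in\N$
\begin{equation}
\label{e:incr}
v_j-v_{j-1}\le\RR_{\eta_j}v_j\le\eta_j(n)\,v_j.
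\end{equation}
\end{proposition}

In particular, $v_j(x)/G_j(n)$ is nonincreasing in $j\ge n$ if $\alpha<1$, and so is $v_j(x)/\binom jn$ if $\alpha=1$.

\begin{proof}
The second inequality holds because $\eta_j$ is nondecreasing. We prove the first by induction. For $j=1$ both sides equal $v_1$. Suppose that it holds for some $j$, and let $P\Let P_{f_j}$. From $v_j=T_{f_j}v_{j-1}$, $v_{j+1}\le T_{f_j}v_j$ and $c\ge0$ we get
\begin{equation}
\label{e:two}
v_{j+1}-v_j\le\alpha P(v_j-v_{j-1}),\qquad\alpha Pv_{j-1}=v_j-c_{f_j}\le v_j.
\end{equation}
Fix $x\in S$, and put $z\Let v_j(x)$ and $y\Let v_{j+1}(x)$. We may assume that $z<y$. Define
\[
m(t)\Let\nu_{v_{j+1}}(t),\qquad r\Let\#\{s\in S\mid v_{j+1}(s)\ge y\}\ge1,\qquad\theta\Let\eta_j(r-1)\in[0,1],
\]
and
\[
I\Let\int_0^\infty\bigl(\eta_j(\nu_{v_j}(t))-\theta\bigr)^+\dd t.
\]
The induction hypothesis and \eqref{e:R} give $v_j-v_{j-1}\le\theta v_j+I$ on $S$, that is,
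\[
(1-\theta)(v_j-v_{j-1})\le\theta v_{j-1}+I.
\]
We apply $\alpha P$, evaluate at $x$, and use \eqref{e:two} and $P1\le1$. The result is $(1-\theta)(y-z)\le\theta z+\alpha I$, or
\begin{equation}
\label{e:step1}
y-z\le\theta y+\alpha I.
\end{equation}

Next we estimate $I$, using $v_j\le v_{j+1}$. For $t\ge y$ the set $\{v_j>t\}$ lies in $\{v_{j+1}\ge y\}\smallsetminus\{x\}$, so $\nu_{v_j}(t)\le r-1$ and the integrand vanishes. For $t<y$ we have $m(t)\ge r$ and $\nu_{v_j}(t)\le m(t)$. For $z\le t<y$ the state $x$ is counted by $m(t)$ but not by $\nu_{v_j}(t)$, so $\nu_{v_j}(t)\le m(t)-1$. Since $\eta_j$ is nondecreasing,
\[
I\le\int_0^y\bigl(\eta_j(m(t))-\theta\bigr)\dd t-\int_z^yb_j(m(t))\dd t.
\]
With this, \eqref{e:step1} yields
\begin{equation}
\label{e:step2}
\int_z^y\bigl(1+\alpha b_j(m(t))\bigr)\dd t\le\int_0^y\bigl((1-\alpha)\theta+\alpha\eta_j(m(t))\bigr)\dd t.
\end{equation}

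For $0\le t<y$ let
\[
h(t)\Let\min\{1+\alpha b_j(k)\mid r\le k\le m(t)\}.
\]
Then $h\ge1$, and $h$ is nondecreasing because $m$ is nonincreasing. The left integrand in \eqref{e:step2} is at least $h(t)$. Since $\theta\le\eta_j(k-1)$ for $k\ge r$, Lemma~\ref{l:binom}(ii) shows that the right integrand is at most $h(t)\eta_{j+1}(m(t))$. Therefore
\[
\int_0^yh(t)\Bigl(\indic{\{t\ge z\}}-\eta_{j+1}(m(t))\Bigr)\dd t\le0.
\]
The bracket is nonpositive for $t<z$ and nonnegative for $t\ge z$. Replacing $h(t)$ by the constant $h(z)$ thus cannot increase the integral. After division by $h(z)$ we obtain
\[
y-z\le\int_0^y\eta_{j+1}(m(t))\dd t=\RR_{\eta_{j+1}}v_{j+1}(x),
\]
which completes the induction.
\end{proof}

We now turn \eqref{e:incr} into a decreasing sequence of supersolutions.

\begin{lemma}
\label{l:U}
Let $\alpha<1$, and for $j\ge n$ put $U_j\Let\RR_{1/G_j}v_j$. Then
\[
0\le U_{j+1}\le U_j\le\frac{v_j}{G_j(n)}\qquad\text{and}\qquad T_{f_j}U_j\le U_j.
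\]
\end{lemma}

\begin{proof}
The function $1/G_j$ is positive and nondecreasing on $\{1,\ldots,n\}$, so $0\le U_j\le v_j/G_j(n)$. Lemma~\ref{l:R} and \eqref{e:incr} give
\begin{equation}
\label{e:vU}
v_j=\RR_{G_j}U_j,\qquad v_{j-1}\ge\RR_{1-\eta_j}v_j=\RR_{G_{j-1}}U_j.
\end{equation}
The second relation, with $j+1$ in place of $j$, reads $v_j\ge\RR_{G_j}U_{j+1}$. Applying the monotone map $\RR_{1/G_j}$ we get $U_j\ge U_{j+1}$.

For the last assertion, enumerate $S$ so that $U_j(s_1)\ge\cdots\ge U_j(s_n)$, and let $d_m$ be the gaps of $U_j$. Fix $r\in\{1,\ldots,n\}$ and put $\sigma\Let1/G_{j-1}(r-1)$. Then $1\le\sigma<\infty$, because $r-1\le j-1$. The number $1-\sigma G_{j-1}(m)$ is nonpositive for $m<r$ and nonnegative for $m\ge r$. By \eqref{e:vU} and \eqref{e:gaps}, at every point of $S$,
\[
U_j-\sigma v_{j-1}\le\RR_{1-\sigma G_{j-1}}U_j\le J\Let\sum_{m=r}^n\bigl(1-\sigma G_{j-1}(m)\bigr)d_m.
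\]
Since $J\ge0$, $\sigma\ge1$ and $c\ge0$, it follows that $T_{f_j}U_j\le\sigma T_{f_j}v_{j-1}+\alpha J=\sigma v_j+\alpha J$. We evaluate this at $s_r$ and use \eqref{e:vU} and \eqref{e:pascal}:
\begin{align*}
T_{f_j}U_j(s_r)&\le\sum_{m=r}^n\Bigl(\alpha+\sigma\bigl(G_j(m)-\alpha G_{j-1}(m)\bigr)\Bigr)d_m\\
&=\sum_{m=r}^n\Bigl(\alpha+(1-\alpha)\frac{G_{j-1}(m-1)}{G_{j-1}(r-1)}\Bigr)d_m\le\sum_{m=r}^nd_m=U_j(s_r).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{t:main}}]
(i) Only the last inequality needs proof. Let $\pi=(f_{N_t})_{t\in\Nz}$ have initial horizon $N\ge n$. Lemma~\ref{l:U} gives
\[
T_{f_{N_t}}U_{N_{t+1}}\le T_{f_{N_t}}U_{N_t}\le U_{N_t}\qquad\forall\,t\in\Nz.
\]
Starting from $0\le U_{N_{k+1}}$ and working backwards, we find $T_{f_{N_0}}\cdots T_{f_{N_k}}0\le U_N$ for every $k$. By \eqref{e:limit},
\begin{equation}
\label{e:cert}
V(\pi,\cdot)\le U_N\le\frac{v_N}{G_N(n)}.
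\end{equation}

(ii) Consider Example~\ref{x:cycle}. For $j\le N$ the cost of recovering is strictly larger than $u_j(n)$. By induction $v_j=u_j$ for $j\le N$, and waiting is the only minimizer in \eqref{e:VI}. Hence $f_N^\infty$ always waits and never reaches $K$. Recovering at once is feasible, so by \eqref{e:erlang}
\[
\frac{V(f_N^\infty,n)}{V^\star(n)}\ge\frac{u_\infty(n)}{u_N(n)+\eps^n}\longrightarrow\frac1{G_N(n)}\in\;]1,\infty]\qquad\text{as }\eps\downarrow0.
\]
Choose $\eps$ so that this ratio exceeds $\max\{1,\lambda\}$. An optimal deterministic stationary policy exists because the model is finite and discounted. It is not $f_N^\infty$, so it recovers at the state $n$, which is reached almost surely from every state of $S$.
\end{proof}

\section{Borel Models with Finitely Many Mixture Components}
\label{s:mix}

A finite bound remains available for uncountable $S$, provided that the transition law restricted to $S$ has the following form.

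\begin{assumption}
\label{a:mix}
Assumption~\ref{a:basic} holds, and there are probability measures $\mu_1,\ldots,\mu_n$ on $S$ and measurable functions $\varphi_1,\ldots,\varphi_n\ge0$ such that
\[
Q(D|x,a)=\sum_{i=1}^n\varphi_i(x,a)\,\mu_i(D)
\]
for all Borel sets $D\subseteq S$, $x\in S$ and $a\in A(x)$. Moreover, $v_1$ is integrable with respect to each $\mu_i$.
\end{assumption}

For this class the worst-case ratio is the same for every nondecreasing schedule of horizons. In particular, the value-iteration policy has no better guarantee than the rolling-horizon policy.

\begin{theorem}
\label{t:mix}
Let $\alpha\in\;]0,1[$, fix $N=N_0\le N_1\le\cdots$, and let $\pi=(f_{N_t})_{t\in\Nz}$. If Assumption~\textup{\ref{a:mix}} holds and $N>n$, then
\[
V(\pi,x)\le\frac{v_N(x)}{G_{N-1}(n)}\qquad\forall\,x\in S.
\]
For all $n,N\in\N$, the supremum of $V(\pi,x)/V^\star(x)$ over the models satisfying Assumption~\textup{\ref{a:mix}} and their states with $V^\star(x)>0$ equals $1/G_{N-1}(n)$.
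\end{theorem}

\begin{proof}
For $u\ge0$ write $\overline u(i)\Let\int u\dd\mu_i$. Since $\sum_i\varphi_i\le1$, we have $v_j\le T_{f_1}v_{j-1}\le v_1+\max_i\overline v_{j-1}(i)$. Hence every $\overline v_j$ is finite, and so is $\overline{c_{f_j}}\le\overline v_j$.

Define an auxiliary model with states $1,\ldots,n$ outside its target and with action set $\N$. In the state $i$ the action $l$ costs $\overline{c_{f_l}}(i)$. It leads to the state $k$ with probability $\int\varphi_k(x,f_l(x))\,\mu_i(\mathrm dx)$, and to the target with the remaining probability. The operator $\overline T_l$ of the constant selector $l$ satisfies $\overline T_l\overline u=\overline{T_{f_l}u}$. Integrating $v_j=T_{f_j}v_{j-1}\le T_{f_l}v_{j-1}$ shows that the $\overline v_j$ are the value iteration functions of the auxiliary model, and that the constant selector $j$ is a minimizer at step $j$.

Let $U_j$ be the functions of Lemma~\ref{l:U} for the auxiliary model, and let $W$ be the cost of the shifted policy $(f_{N_{t+1}})_{t\in\Nz}$ in the original model. By \eqref{e:limit} and monotone convergence, $\overline W$ is the cost of a policy of initial horizon $N_1$ in the auxiliary model. If $N>n$, then \eqref{e:cert} and Lemma~\ref{l:U} give
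\[
\overline W\le U_{N_1}\le U_{N-1}\le\frac{\overline v_{N-1}}{G_{N-1}(n)}.
\]
Consequently
\[
V(\pi,x)=c_{f_N}(x)+\alpha\sum_{i=1}^n\varphi_i(x,f_N(x))\,\overline W(i)\le\frac{T_{f_N}v_{N-1}(x)}{G_{N-1}(n)}=\frac{v_N(x)}{G_{N-1}(n)}.
\]

For the lower bound, delete the action \emph{recover} from Example~\ref{x:cycle} and add a state $s$ with two actions. The first leads to $n$ at no cost. The second leads to $K$ at the cost $\alpha u_{N-1}(n)+\eps^n$. No transition enters $s$, so Assumption~\ref{a:mix} holds with the point masses at $1,\ldots,n$. The selector $f_N$ takes the first action at $s$, and afterwards there is no choice. By \eqref{e:erlang},
\[
\frac{V(\pi,s)}{V^\star(s)}\ge\frac{\alpha u_\infty(n)}{\alpha u_{N-1}(n)+\eps^n}\longrightarrow\frac1{G_{N-1}(n)}\qquad\text{as }\eps\downarrow0.\qedhere
\]
\end{proof}

\section{The Horizon Needed for Recovery}
\label{s:rec}

A small discounted cost does not by itself imply that $K$ is reached, and in the example of \cite[\S8]{CCCL} the shortest horizon indeed fails to recover. We now ask how long the horizon must be to exclude this. The case $\alpha=1$ is allowed in this section.

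\begin{assumption}
\label{a:M}
Assumption~\ref{a:basic} holds, $S$ has $n$ elements, and $M\ge2$ is an integer such that $c(x,a)\ge1$ and $V^\star(x)\le Mc(x,a)$ for all $x\in S$ and $a\in A(x)$.
\end{assumption}

The last condition holds in particular if $c\ge1$ and $V^\star\le M$.

\begin{theorem}
\label{t:rec}
Let $\alpha\in\;]0,1]$ and $N\in\N$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Suppose that Assumption~\textup{\ref{a:M}} holds and that
\[
\delta\Let M(1-\alpha)+(n\wedge M)\,\mathrm e^{1-N/M}<1.
\]
Then for every $x\in S$
\[
\EE_x^{f_N^\infty}[\tau]\le\EE_x^{f_N^\infty}\Biggl[\sum_{t=0}^{\tau-1}c(x_t,a_t)\Biggr]\le\frac{V^\star(x)}{1-\delta}.
\]
\item Let $n\ge4$, $M\ge3n$, $M(1-\alpha)<1$ and $N\le M(\ln n-\ln\ln n-4)$. Then there is a finite model with $n$ states outside $K$, $c\ge1$ and $V^\star\le M$, in which $f_N$ is unique and some state of $S$ is absorbing under $f_N^\infty$.
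\end{enumerate}
\end{theorem}

If $M(1-\alpha)\le1/2$, then $\delta\le1/2+1/\mathrm e<1$ for every $N\ge M(\ln n+2)$. For such $\alpha$ and $M\ge3n$, the horizon beyond which recovery is guaranteed is therefore $(1+o(1))M\ln n$ as $n\to\infty$, uniformly in $M$ and $\alpha$.

The geometric decay and the drift estimate in the proof of (i) follow the relaxed dynamic programming arguments of \cite{LR,GR,G}. The new ingredient is Proposition~\ref{p:incr}, which lets the decay start from the level $n/M$.

\begin{proof}
(i) Suppose that $v_j-v_{j-1}\le\kappa v_j$ for some $\kappa\in[0,1]$, so that $(1-\kappa)(v_j-v_{j-1})\le\kappa v_{j-1}$. Then \eqref{e:two} gives $(1-\kappa)(v_{j+1}-v_j)\le\kappa(v_j-c_{f_j})$. Since $v_{j+1}\le V^\star\le Mc_{f_j}$, we obtain
\[
v_{j+1}-v_j\le\kappa(v_{j+1}-c_{f_j})\le\kappa\Bigl(1-\frac1M\Bigr)v_{j+1}.
\]
By Proposition~\ref{p:incr} and Lemma~\ref{l:binom}(i) we may start at $j=M$ with $\kappa=(n\wedge M)/M$. The condition $\delta<1$ forces $N>M$, and so
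\[
v_N-v_{N-1}\le\frac{n\wedge M}M\,\mathrm e^{1-N/M}\,v_N.
\]
It follows that $\alpha v_{N-1}\ge(1-\delta/M)v_N$. With $P\Let P_{f_N}$ this gives
\begin{equation}
\label{e:drift}
v_N\ge c_{f_N}+\Bigl(1-\frac\delta M\Bigr)Pv_N.
\end{equation}
Since $c_{f_N}\ge v_N/M$ and $\delta<1$, \eqref{e:drift} implies $Pv_N\le v_N\le Mc_{f_N}$. Using \eqref{e:drift} once more, we get $v_N-Pv_N\ge(1-\delta)c_{f_N}$. Applying $P^t$ and summing over $t$ yields $(1-\delta)\sum_{t\ge0}P^tc_{f_N}\le v_N\le V^\star$. The series is the expected undiscounted cost up to $\tau$, and it dominates the expectation of $\tau$ because $c\ge1$.

(ii) Put
\[
\ell\Let n-1,\qquad H\Let\frac\ell{\ln\ell},\qquad L\Let\frac M{1+2/\ln\ell},\qquad\rho\Let1-\frac1L.
\]
Since $\ln\ell>1$, we have $\ell\le M/3\le L\le M$, and hence $0<\rho<\alpha$. Let $S$ consist of the residues modulo $\ell$ and one further state $s$. A residue $i$ has a single action, of cost $1+H\indic{\{i=0\}}$. It leads to $i+1$ with probability $\rho/\alpha$ and to $K$ otherwise. Let $i_0$ be the residue of $1-N$. The state $s$ has two actions: \emph{wait} costs $1$ and keeps the process at $s$, and \emph{leave} has the same cost and transition probabilities as the action of $i_0$.

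From $\rho^\ell\le1/(1+\ell/L)$ we get $1/(1-\rho^\ell)\le1+L/\ell\le2L/\ell$. Thus for every residue $i$
\[
V^\star(i)\le\frac1{1-\rho}+\frac H{1-\rho^\ell}\le L\Bigl(1+\frac2{\ln\ell}\Bigr)=M,
\]
and $V^\star(s)\le V^\star(i_0)\le M$.

In the minimization that defines $v_N(s)$, leaving has the value
\[
v_N(i_0)=v_{N-1}(i_0)+\rho^{N-1}(1+H),
\]
whereas waiting has the value $1+\alpha v_{N-1}(s)\le1+v_{N-1}(i_0)$. Waiting is therefore the only minimizer if $\rho^{N-1}H\ge1$. As $\ln(1/\rho)\le1/(L-1)$, this holds whenever $N\le(L-1)\ln H$. Finally, $L\ge M(1-2/\ln\ell)$ and $0<\ln H\le\ln\ell\le M$, so
\[
(L-1)\ln H\ge M(\ln H-3)\ge M(\ln n-\ln\ln n-4).\qedhere
\]
\end{proof}

\section{Application}
\label{s:appl}

The fishery model of \cite[\S8]{CCCL} has three population levels outside the target, positive costs and $\alpha=0.9$. The simulations reported there suggest that a horizon of length $8$ reproduces the optimal policy for the given data. Theorem~\ref{t:main} shows what can be promised before the costs and transition probabilities are known. The worst-case ratio for $n=3$ and $\alpha=0.9$ takes the following rounded values.
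\[
\begin{array}{c|cccc}
\text{stages }N&8&9&52&53\\\hline
1/G_N(3)&26.3&18.9&1.107&1.099
\end{array}
\]
Thus $53$ stages keep the cost within ten percent of the optimum, from every initial state, in every such model. With $52$ stages this guarantee fails.

\section{Future Work}
\label{s:future}

For a horizon that grows with time, Theorem~\ref{t:mix} gives the exact ratio when mixture components are counted. When $n\ge2$ states are counted instead, Theorem~\ref{t:main}(i) and the example in \S\ref{s:mix} only place it between $1/G_{N-1}(n-1)$ and $1/G_N(n)$. The two bounds in \S\ref{s:rec} differ by a term of order $M\ln\ln n$, and we have not determined the true second-order term. Finally, our proof of Theorem~\ref{t:mix} uses the nonnegativity of the $\varphi_i$ and $\mu_i$. We do not know the worst-case ratio for transition laws that merely have rank $n$.

\appendix
\section{Proof of Lemma~\ref{l:binom}}

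\begin{proof}[Proof of Lemma~\textup{\ref{l:binom}}]
Let $\alpha<1$ and $p\Let1-\alpha$. For $1\le r\le j$ the difference $G_j(r)-G_{j-1}(r)$ is the probability that the $r$-th success occurs at trial $j$. Hence
\begin{equation}
\label{e:eta1}
\eta_j(r)=\binom{j-1}{r-1}\frac{p^r\alpha^{j-r}}{G_j(r)}=\frac rj\,\PP(B_j=r\mid B_j\ge r)>0.
\end{equation}
This tends to $r/j$ as $\alpha\uparrow1$. The case $\alpha=1$ of the lemma thus follows by a passage to the limit, and we assume $\alpha<1$ from now on.

(i) The bounds on $\eta_j$ follow from \eqref{e:eta1}. Given $B_j\ge r$, every trial is a failure with the same probability $\alpha G_{j-1}(r)/G_j(r)$. Therefore
\begin{equation}
\label{e:eta2}
\EE[\,j-B_j\mid B_j\ge r\,]=j\alpha\bigl(1-\eta_j(r)\bigr),\qquad0\le r\le j.
\end{equation}
The left-hand side is nonincreasing in $r$, so $\eta_j$ is nondecreasing.

(ii) We first show that equality holds for $m=k$. This amounts to
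\begin{equation}
\label{e:ident}
\bigl(1+\alpha b_j(k)\bigr)\bigl(1-\eta_{j+1}(k)\bigr)=1-\eta_j(k-1).
\end{equation}
For $k>j$ both sides vanish. For $k\le j$, two applications of \eqref{e:pascal} give
\begin{align*}
1+\alpha b_j(k)&=1-\alpha\frac{G_{j-1}(k)}{G_j(k)}+\alpha\frac{G_{j-1}(k-1)}{G_j(k-1)}\\
&=p\,\frac{G_{j-1}(k-1)}{G_j(k)}+\alpha\frac{G_{j-1}(k-1)}{G_j(k-1)}=\frac{G_{j-1}(k-1)}{G_j(k-1)}\cdot\frac{G_{j+1}(k)}{G_j(k)},
\end{align*}
which is \eqref{e:ident}.

Divide the inequality in (ii) by $\eta_{j+1}(m)>0$. Its right-hand side then no longer depends on $m$, and the first term on the left is nonincreasing in $m$ by (i). It remains to prove that $\eta_j(m)/\eta_{j+1}(m)$ is nonincreasing in $m\ge1$.

For $m>j$ this ratio equals $1$. For $m\le j$ put $Y\Let j+1-B_{j+1}$, $d\Let j+1-m$ and $e_d\Let\EE[Y\mid Y\le d]$. By \eqref{e:eta1} and \eqref{e:eta2},
\[
\frac{\eta_j(m)}{\eta_{j+1}(m)}=\frac d{j\alpha}\cdot\frac{G_{j+1}(m)}{G_j(m)}=\frac{j+1}j\cdot\frac d{e_d}>1.
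\]
So it suffices to show that $e_{d+1}/(d+1)\le e_d/d$ for $1\le d<j$. Let $q_i\Let\PP(Y=i)$, and put
\[
\widetilde q_i\Let(d+1-i)\,q_i+(i+1)\,q_{i+1},\qquad0\le i\le d.
\]
Collecting the coefficients of each $q_i$, we find
\[
\sum_{i=0}^d\widetilde q_i=(d+1)\sum_{i=0}^{d+1}q_i,\qquad\sum_{i=0}^di\,\widetilde q_i=d\sum_{i=0}^{d+1}i\,q_i.
\]
The law on $\{0,\ldots,d\}$ proportional to $\widetilde q$ thus has the mean $d\,e_{d+1}/(d+1)$. On the other hand,
\[
\frac{\widetilde q_i}{q_i}=d+1-i+\frac\alpha p\,(j+1-i)
\]
is decreasing in $i$. Reweighting a law by a decreasing function cannot increase its mean, so $d\,e_{d+1}/(d+1)\le e_d$.
\end{proof}

\end{document}
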